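# A short convergence proof for a parallel method for common variational inclusion and common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Mouktonglang, Poochinapan and Suparatulatorn for their parallel inertial Tseng–Mann method in a real Hilbert space. The proof rests on one descent inequality and does not use maximal monotonicity of a sum of operators. As in the original proof, a common solution must exist, the inertial terms must be summable, and the Mann parameters must stay away from the ends of their admissible interval. The last requirement is not explicit in the published statement, and we show that the statement is false without it.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65Y05.

*Key words and phrases.* Parallel method, common variational inclusion problem, common fixed point problem, demicontractive mapping.

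## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $\mathcal K=\{1,\dots,K\}$. Given $F:\mathcal H\to\mathcal H$ and $G:\mathcal H\to2^{\mathcal H}$, the variational inclusion problem asks for a point $\bar x$ with
$$0\in(F+G)\bar x. \tag{1.1}$$
Tseng [14] solved (1.1), for monotone Lipschitz continuous $F$ and maximal monotone $G$, by adding a correction to the forward-backward step. Solodov and Svaiter [12] recognized this corrected step as an inexact proximal step for $F+G$.

Signal recovery with several filters leads to the system
$$0\in(F_i+G_i)\bar x\quad\text{and}\quad S_i\bar x=\bar x\qquad(i\in\mathcal K), \tag{1.2}$$
where each $S_i$ is $\mu_i$-demicontractive. The method of Mouktonglang, Poochinapan and Suparatulatorn [10] starts each iteration from an extrapolated point. For every $i$ it performs a Tseng step and then a Mann step with parameter $\alpha_k^i\in(\mu_i,1)$, and it keeps the candidate that has moved farthest. Its weak convergence, for a solvable system with demiclosed $I-S_i$ and summable inertial terms, is [10, Theorem 3.1]. The proof there uses
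$$\inf_k\,(1-\alpha_k^i)(\alpha_k^i-\mu_i)>0\qquad(i\in\mathcal K) \tag{1.3}$$
to obtain its equations (3.11) and (3.13). The printed assumption $\{\alpha_k^i\}\subset(\mu_i,\bar\alpha_i)\subset(0,1)$ does not imply (1.3), and read literally it makes the theorem false (Section 4). We therefore state (1.3) explicitly. No other hypothesis is added.

We know of no other published proof of this theorem, but its components have general theories. Svaiter [13] treats approximate resolvents with summable errors. Cegielski, Reich and Zalas [2] treat products of strongly quasi-nonexpansive operators. Censor, Nisenbaum and Reich [3] treat the selection of the remotest operator. To identify weak cluster points of Tseng iterates, both [10] and [13] need $F+G$ to be maximal monotone, which is supplied by a sum theorem of Brézis [1]; see also [4, Theorem 7.1]. The recent analysis [6] takes this maximality as a hypothesis.

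In this paper we prove the theorem without the sum theorem and without these general theories. We keep the outline of [10], in which a descent inequality is applied first to the selected index and then to every index. There are three simplifications.

* A weak cluster point is identified by taking one Tseng step from that point. This replaces both the sum theorem and the limiting argument over the whole graph of $F_i+G_i$.
* All residuals of a candidate are measured by one number, the length of the polygonal path that produces it. One inequality controls this length.
* Inertia enters through a single triangle inequality. The second, squared estimate of the inertial term in [10] is not needed.

The one-step estimates themselves are classical. The estimate for the Tseng step is from [12, 14], and we derive it as in [13, Lemmas 2.9 and 6.1]. The estimate for the Mann step goes back to [5, 8], and the step size argument to [7]. Combining successive steps in one inequality is standard [2, Fact 2.8]. The choice of a test point is in the spirit of Minty [9], and the uniqueness of the cluster point is Opial's argument [11]. All of these are proved below.

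## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Expanding the squares gives
$$\|r-v\|^2-\|t-v\|^2=\|r-s\|^2-\|t-s\|^2+2\langle r-t,s-v\rangle \tag{2.4}$$
and
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.5}$$

**Definition 2.1.** Let $S:\mathcal H\to\mathcal H$ have a nonempty fixed point set $Fix(S)$, and let $\mu\in[0,1)$.

(i) $S$ is *$\mu$-demicontractive* if $\|Sx-v\|^2\le\|x-v\|^2+\mu\|x-Sx\|^2$ for all $x\in\mathcal H$ and $v\in Fix(S)$.

(ii) $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup z$ and $x_k-Sx_k\to0$ imply $Sz=z$.

**Definition 2.2.** A mapping $G:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Gx$ and $b\in Gy$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

A sum of monotone mappings is plainly monotone. If $G$ is maximal monotone and $\gamma>0$, then $J_\gamma^G=(I+\gamma G)^{-1}$ is single valued and defined on all of $\mathcal H$ [9]. This fact, which is needed to define the algorithm, and the weak sequential compactness of closed balls are the only results we quote.

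**Lemma 2.1.** *If $a_k,b_k\ge0$, $\sum_k b_k<\infty$ and $a_{k+1}\le a_k+b_k$ for all large $k$, then $\{a_k\}$ converges.*

*Proof.* The nonnegative sequence $a_k+\sum_{j\ge k}b_j$ is eventually nonincreasing, and $\sum_{j\ge k}b_j\to0$. □

## 3. Main results

The following assumptions are made for every $i\in\mathcal K$.

**Assumption 1.** $F_i:\mathcal H\to\mathcal H$ is monotone and $\mathcal L_i$-Lipschitz continuous with $\mathcal L_i>0$, and $G_i:\mathcal H\to2^{\mathcal H}$ is maximal monotone.

**Assumption 2.** $p_k^i\ge0$, $\sum_kp_k^i<\infty$, $q_k^i\ge1$ and $\lim_k q_k^i=1$.

**Assumption 3.** $S_i:\mathcal H\to\mathcal H$ is $\mu_i$-demicontractive, and $I-S_i$ is demiclosed at zero.

**Assumption 4.** $\xi_k\ge0$, $\alpha_k^i\in(\mu_i,1)$, and (1.3) holds.

**Assumption 5.** The solution set $\Phi$ of (1.2) is nonempty.

---

**Algorithm 1** ([10, Algorithm 3])

**Initialization.** Choose $\lambda_i\in(0,1)$, $\gamma_1^i>0$ and $v_0,v_1\in\mathcal H$. For $k=1,2,\dots$ perform the following steps.

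**Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and, for each $i$,
$$s_k^i=J_{\gamma_k^i}^{G_i}(r_k-\gamma_k^iF_ir_k).$$

**Step 2.** For each $i$, put
$$t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k),\qquad u_k^i=\alpha_k^it_k^i+(1-\alpha_k^i)S_it_k^i.$$

**Step 3.** Take any index $i_k$ that maximizes $\|u_k^i-r_k\|$. Put $v_{k+1}=u_k^{i_k}$ and, for each $i$,
$$\gamma_{k+1}^i=\begin{cases}\min\left\{\dfrac{\lambda_iq_k^i\|r_k-s_k^i\|}{\|F_ir_k-F_is_k^i\|},\ \gamma_k^i+p_k^i\right\}&\text{if }F_ir_k\ne F_is_k^i,\\[2mm] \gamma_k^i+p_k^i&\text{otherwise.}\end{cases}$$

---

A Tseng step always produces a point of the graph of $F+G$. Indeed, let $s=J_\gamma^G(r-\gamma Fr)$ and $t=s-\gamma(Fs-Fr)$. Then $r-\gamma Fr-s\in\gamma Gs$, and adding $\gamma Fs$ gives
$$r-t\in\gamma(F+G)s. \tag{3.6}$$
The next lemma is usually deduced from the sum theorem, but (3.6) is enough.

**Lemma 3.2.** *Let $F$ and $G$ be as in Assumption 1, with Lipschitz constant $\mathcal L$. If $x_j\rightharpoonup z$, $w_j\in(F+G)x_j$ and $w_j\to0$, then $0\in(F+G)z$.*

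*Proof.* Form $s$ and $t$ from $r=z$ with $\gamma=1/(2\mathcal L)$, so that $\|t-s\|\le\frac12\|z-s\|$. By (3.6) and monotonicity, $\langle z-t-\gamma w_j,\,s-x_j\rangle\ge0$. In the limit, $\langle z-t,s-z\rangle\ge0$, and hence
$$\|z-s\|^2\le\langle t-s,z-s\rangle\le\tfrac12\|z-s\|^2.$$
Thus $z=s=t$, and (3.6) reads $0\in(F+G)z$. □

Let
$$e_k^i=\|r_k-s_k^i\|+\|s_k^i-t_k^i\|+\|t_k^i-S_it_k^i\|$$
be the length of the polygonal path with vertices $r_k,s_k^i,t_k^i,S_it_k^i$. The points $s_k^i$, $t_k^i$ and $u_k^i$ lie on this path, so each is within distance $e_k^i$ of $r_k$.

**Lemma 3.3.** *Under Assumptions 1–5, $\inf_k\gamma_k^i>0$ for each $i$, and there is $c>0$ such that, for all large $k$,*
$$c\,(e_k^i)^2\le\|r_k-v\|^2-\|u_k^i-v\|^2\qquad(i\in\mathcal K,\ v\in\Phi). \tag{3.7}$$

*Proof.* Since $\mathcal K$ is finite, we may fix $i$ and omit it from the notation. The quotient in Step 3 is at least $\lambda/\mathcal L$, so
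$$\min\{\gamma_k,\lambda/\mathcal L\}\le\gamma_{k+1}\le\gamma_k+p_k.$$
Hence $\gamma_k\ge\min\{\gamma_1,\lambda/\mathcal L\}>0$, and by Lemma 2.1 the sequence $\{\gamma_k\}$ has a positive limit. Fix $\theta\in(\lambda,1)$. In both cases of Step 3, and for all large $k$,
$$\|t_k-s_k\|=\gamma_k\|Fs_k-Fr_k\|\le\lambda q_k\frac{\gamma_k}{\gamma_{k+1}}\|r_k-s_k\|\le\theta\|r_k-s_k\|. \tag{3.8}$$

Since $0\in(F+G)v$, (3.6) and monotonicity give $\langle r_k-t_k,s_k-v\rangle\ge0$. So, by (2.4) and (3.8),
$$\|r_k-v\|^2-\|t_k-v\|^2\ge(1-\theta^2)\|r_k-s_k\|^2. \tag{3.9}$$
Since $Sv=v$, (2.5) and demicontractivity give
$$\|t_k-v\|^2-\|u_k-v\|^2\ge(1-\alpha_k)(\alpha_k-\mu)\|t_k-St_k\|^2. \tag{3.10}$$
By (3.8) and the Cauchy–Schwarz inequality, $e_k^2\le5(\|r_k-s_k\|^2+\|t_k-St_k\|^2)$. Adding (3.9) and (3.10) therefore yields (3.7) with $5c=\min\{1-\theta^2,\ \inf_k(1-\alpha_k)(\alpha_k-\mu)\}$. □

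**Theorem 3.1.** *Let Assumptions 1–5 hold, including (1.3), and let $\sum_k\xi_k\|v_k-v_{k-1}\|<\infty$. Then the sequence $\{v_k\}$ of Algorithm 1 converges weakly to a point of $\Phi$.*

*Proof.* Let $v\in\Phi$. By (3.7), for all large $k$,
$$\|v_{k+1}-v\|\le\|r_k-v\|\le\|v_k-v\|+\|r_k-v_k\|. \tag{3.11}$$
The last term is summable by hypothesis. By Lemma 2.1, $\|v_k-v\|$ and $\|r_k-v\|$ tend to a common limit $d$. Now (3.7) with $i=i_k$ shows that $e_k^{i_k}\to0$. For every $i$, the choice of $i_k$ gives
$$\|u_k^i-r_k\|\le\|u_k^{i_k}-r_k\|\le e_k^{i_k}\to0.$$
Hence $\|u_k^i-v\|\to d$, and (3.7) shows that
$$e_k^i\to0\qquad(i\in\mathcal K). \tag{3.12}$$

Suppose that $v_{k_j}\rightharpoonup z$, and fix $i$. By (3.12) and $r_k-v_k\to0$, both $s_{k_j}^i$ and $t_{k_j}^i$ converge weakly to $z$. Moreover, by (3.6), (3.12) and $\inf_k\gamma_k^i>0$,
$$t_k^i-S_it_k^i\to0\qquad\text{and}\qquad (F_i+G_i)s_k^i\ni\frac{r_k-t_k^i}{\gamma_k^i}\to0.$$
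Assumption 3 gives $S_iz=z$, and Lemma 3.2 gives $0\in(F_i+G_i)z$. Thus $z\in\Phi$.

Finally, let $z$ and $z'$ be weak sequential cluster points of $\{v_k\}$. Both lie in $\Phi$, so
$$2\langle v_k,z-z'\rangle=\|v_k-z'\|^2-\|v_k-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{v_k\}$ therefore has exactly one weak sequential cluster point, and it converges weakly to that point of $\Phi$. □

**Remark 3.1.** The upper bound on $\xi_k$ assumed in [10] was not used. Indeed, $\{r_k\}$ may be any sequence with $\sum_k\|r_k-v_k\|<\infty$. Also, the monotonicity of $F_i$ was used only through that of $F_i+G_i$, a weakening also considered for Tseng's method in [6].

## 4. Numerical example

We show, with iterates given in closed form, that (1.3) cannot simply be omitted. Take $\mathcal H=\mathbb R$, $K=1$, $F_1=G_1=0$ and $S_1=-I$. Then $S_1$ is continuous and $0$-demicontractive, and $\Phi=\{0\}$. Let $\xi_k=p_k^1=0$, $q_k^1=1$ and $v_0=v_1=1$. Algorithm 1 becomes
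$$v_{k+1}=(2\alpha_k^1-1)v_k.$$

* If $\alpha_k^1=\frac1{2(k+1)^2}\in(0,\frac12)$, then $v_k=(-1)^{k-1}\frac{k+1}{2k}$, which does not converge.
* If $\alpha_k^1=1-\frac1{2(k+1)^2}\in(0,1)$, then $v_k=\frac{k+1}{2k}\to\frac12\notin\Phi$.

Both choices satisfy the hypotheses as printed in [10], with $\bar\alpha_1=\frac12$ and $\bar\alpha_1=1$ respectively.

**Remark 4.2.** Suppose that (1.3) is replaced by $\alpha_k^i\le\bar\alpha_i<1$. The conclusion of Theorem 3.1 then still holds whenever $v_{k+1}-v_k\to0$. Indeed, (3.8)–(3.11) remain valid, and $\|u_k^i-r_k\|\le\|v_{k+1}-r_k\|\to0$. The sum of (3.9) and (3.10) gives $r_k-s_k^i\to0$. Then $s_k^i-t_k^i\to0$ by (3.8), and $t_k^i-S_it_k^i=(t_k^i-u_k^i)/(1-\alpha_k^i)\to0$. This is (3.12), and the rest of the proof is unchanged.
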